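\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\sX}{\mathds{X}}
\newcommand{\sY}{\mathds{Y}}
\newcommand{\sU}{\mathds{U}}
\newcommand{\sV}{\mathds{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aY}{\alpha_{\mathds{Y}}}

\begin{document}
\sloppy
\title{Sharp Memory Requirements for Near Optimal Control of POMDPs with Continuous Observations}
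\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider partially observed Markov decision processes (POMDPs) with discount factor $\beta$, a Borel state space, finitely many actions, a bounded cost, and an observation density that is Lipschitz on $[0,1]^n$. For filter stable models of this kind, Kara, Bayraktar and Y\"uksel obtain $\eps$-optimal policies from a window of quantized observations. With $L=\log(1/\eps)$, the window occupies order $L^2$ bits. We determine how far an arbitrary finite state controller can go below this. Let $B(\eps)$ be the logarithm of the least number of states of an $\eps$-optimal controller. Under their Dobrushin condition with constant $\alpha<1$, the worst case growth of $B(\eps)$ is $nL^2/(2\log\frac1{\beta^2\alpha})$, so quasi-polynomially many states are unavoidable. For mixing transition kernels and observation densities bounded away from zero, it is $nL^2/\log L$. Both leading constants are exact. For every reversible kernel with a bounded density and singular values $\sigma_j$, where $\sigma_2>0$, the worst case over channels and costs has order $L\max\{j:\sigma_j^j\ge\eps\}$. This is $L^{4/3}$ for a Gaussian random walk on the circle. In the models that attain this last bound, quantized windows still need order $L^2$ bits.
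\end{abstract}

\section{Introduction}

An optimal controller for a POMDP carries a probability measure from one time step to the next. An implementation must replace this measure by finitely many bits. When both the hidden state and the observations are continuous, it is not clear how many bits a given accuracy requires. We first review what is known.

One approach quantizes the belief space \cite{SYL}. Another keeps a finite window of observations and actions, which is near optimal when the filter forgets its prior \cite{KY22,KY23,DKY24}. Kara, Bayraktar and Y\"uksel \cite{KBY} extend the window approach to continuous observations by quantizing them; see \cite{DKY25} for later bounds on the quantization loss. They verify forgetting in two ways: through Dobrushin coefficients, following \cite{MY}, and through a mixing condition, following \cite{LO}. In either case their bounds ask for $\eps^{-\Theta(1)}$ bins and a window of length $\Theta(\log(1/\eps))$. The resulting finite model has $\exp\Theta(\log^2(1/\eps))$ states. In \cite[Section 6]{KBY} they ask whether a limited budget should go to finer bins or to a longer window, and they discuss two extreme channels.

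Lower bounds have mostly concerned finite models. Golowich, Moitra and Rohatgi \cite{GMR} give a quasi-polynomial lower bound on planning time for observable POMDPs, conditional on the exponential time hypothesis. For prediction, \cite{SKLV} bounds the necessary window length, and \cite{MC} relates the number of predictive features to the dimension of the set of beliefs. That windows can be less efficient than recursive memories is shown in \cite{EMV,KES}. The closest converse we know is that of Kutay, Eryilmaz and Shroff \cite[Theorem 1]{KES}, which applies to all finite state controllers of a finite POMDP. It separates beliefs with distinct optimal actions, so it gives no bound once the controller has more states than there are actions.

\medskip
\noindent{\bf Contributions.} We keep the Lipschitz assumption of \cite{KBY} (Assumption \ref{as:lip} below) and allow every finite state controller. Write $L=\log(1/\eps)$, and let $B(\eps)$ be the logarithm of the least number of states needed for loss at most $\eps$. We obtain the following worst case growth rates as $\eps\to0$.

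\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
Class of models & Worst case $B(\eps)$ & \\
\hline
Dobrushin condition with constant $\alpha<1$ & $nL^2\big/\big(2\log\frac1{\beta^2\alpha}\big)$ & Theorem \ref{th:dob}\\
No stability condition & $nL^2\big/\big(4\log\frac1{\beta}\big)$ & Theorem \ref{th:dob}\\
Mixing kernel, channel density bounded below & $nL^2/\log L$ & Theorem \ref{th:mix}\\
A given reversible kernel, bounded density, $\sigma_2>0$ & $\Theta\big(L\max\{j:\sigma_j^j\ge\eps\}\big)$ & Theorem \ref{th:spec}\\
Additive Gaussian noise on the $m$-torus & $\Theta\big(L^{2-2/(m+2)}\big)$ & Corollary \ref{co:gauss}\\
\hline
\end{tabular}
\end{center}

The constants in the first three rows cannot be lowered. Each lower bound is unconditional and holds for a fixed model with two actions, at all small $\eps$.

The two stability conditions of \cite{KBY} thus lead to different answers. Under the Dobrushin condition, no compression scheme improves on the order $L^2$ in the worst case. Under the mixing condition, every model admits a smaller controller. Windows cannot in general realize this gain: in the models behind the last two rows, both the number of bins and the window length in \cite{KBY} are necessary up to constants in $\log M$ and $N$, and neither can be traded for the other (Theorem \ref{th:win}).

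Several ideas come from elsewhere. The order $\log^2(1/\eps)$, and the coarser quantization of older inputs, appear in the metric entropy of systems with fading memory \cite{ZO,PHB}. Lemma \ref{le:ais} is a version of the approximate information state bound of \cite{SSSM}, and planning on a cover of the reachable beliefs goes back to \cite{HLR}. Our cover consists of a stretch of inputs and a finite dimensional correction, as in entropy estimates for attractors of non-autonomous equations \cite{CV}. In our lower bounds the current observation asks a question about the past, as in the index problem of one-way communication complexity \cite{KNR}.

\subsection{Notation and Tools}

Logarithms are natural and $x_+=\max(x,0)$. Asymptotic notation refers to $\eps\to0$ with the model fixed, and constants may depend on the model. For a finite signed measure $\xi$ we write $\xi(f)=\int f\,d\xi$ and $\|\xi\|=\sup_{|f|\le1}|\xi(f)|$. The Dobrushin coefficient of a stochastic kernel $Q$ is $\delta(Q)=1-\frac12\sup_{x,x'}\|Q(\cdot|x)-Q(\cdot|x')\|$. For probability measures, $\|\pi Q-\pi'Q\|\le(1-\delta(Q))\|\pi-\pi'\|$.

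We give $[0,1]^n$ the maximum norm. For $h>0$, take the coarsest dyadic partition of $[0,1]^n$ into cubes of side at most $h$, and let $\psi_h(y)$ be the center of the cube containing $y$. Then $|y-\psi_h(y)|\le h$, and $\psi_h$ takes at most $(2/\min(h,1))^n$ values. If $h\le h'$, then $\psi_{h'}$ is a function of $\psi_h$.

We use two published results.
\begin{itemize}
\item \emph{Horn's inequality} \cite{Horn}. For compact operators on a Hilbert space, with singular values $s_1\ge s_2\ge\cdots$, we have $\prod_{j\le d}s_j(AA')\le\prod_{j\le d}s_j(A)s_j(A')$ for every $d$.
\item \emph{The Rudin--Shapiro signs} \cite{Rudin}. There are $r_k\in\{-1,1\}$ such that $|\sum_{k=1}^Nr_ke^{\mathrm{i}kx}|\le5\sqrt N$ for all $N$ and all real $x$.
\end{itemize}

\section{POMDPs and Finite State Controllers}

The state space $\sX$ is standard Borel, the observation space is $\sY=[0,1]^n$, and the action space $\sU$ is finite. The model is
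\[
X_0\sim\mu,\qquad Y_t\sim O(\cdot|X_t),\qquad X_{t+1}\sim\T(\cdot|X_t,U_t).
\]
An admissible policy $\gamma$ chooses $U_t$ as a measurable function of $(Y_{[0,t]},U_{[0,t-1]})$. Its cost is $J_\beta(\gamma)=\sum_{t\ge0}\beta^tE^\gamma[c(X_t,U_t)]$, where $\beta\in(0,1)$, and $J^*_\beta$ is the infimum over admissible policies. A policy, possibly randomized, is \emph{$\eps$-optimal} if its \emph{loss} $J_\beta(\gamma)-J_\beta^*$ is at most $\eps$.

The following is \cite[Assumption 4]{KBY} on the unit cube. It is in force throughout, and all our examples satisfy it.

\begin{assumption}\label{as:lip}
The cost $c$ is bounded. There is a probability measure $\lambda$ on $\sY$ with $O(dy|x)=g(x,y)\lambda(dy)$, and $|g(x,y)-g(x,y')|\le\aY|y-y'|$ for all $x,y,y'$.
\end{assumption}

In particular $g\le G:=1+\aY$. We write $g_y=g(\cdot,y)$.

\begin{definition}
A \emph{finite state controller} has a finite set of states $\cZ$ and an initial state $Z_0$. At time $t$ it draws $(U_t,Z_{t+1})$ from a distribution that depends only on $(t,Z_t,Y_t)$. We let $B(\eps)$ be the least value of $\log|\cZ|$ among $\eps$-optimal finite state controllers.
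\end{definition}

Thus the lower bounds grant a clock, fresh randomness and the exact current observation for free. The upper bounds will use deterministic, time invariant controllers.

\begin{remark}
Access to the exact current observation is not essential. As in the proof of \cite[Theorem 4]{KBY}, one can feed the controller a point drawn from $\lambda$ conditioned on the cube containing $Y_t$. With cubes of side at most $\eps$, this changes the cost by $O(\eps)$ and needs only $O(L)$ input bits per step.
\end{remark}

\subsection{Unnormalized Predictors}

Define linear maps on finite signed measures by
\[
(A_{y,u}\xi)(\cdot)=\int\T(\cdot|x,u)\,g(x,y)\,\xi(dx).
\]
For every measurable $u(\cdot)$ they satisfy
\begin{equation}\label{eq:A}
\|A_{y,u}\xi\|\le G\|\xi\|,\qquad
\|(A_{y,u}-A_{y',u})\xi\|\le\aY|y-y'|\,\|\xi\|,\qquad
\int\|A_{y,u(y)}\xi\|\,\lambda(dy)\le\|\xi\|.
\end{equation}
For a nonnegative measure $\xi$ put $\bar\xi=\xi/\xi(1)$, with $\bar0=\mu$. Let $\zeta_0=\mu$ and $\zeta_{t+1}=A_{Y_t,U_t}\zeta_t$.

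Given a policy, let $P^0$ be the law under which the $Y_t$ are i.i.d.\ with distribution $\lambda$ and the policy generates the actions. By Bayes' formula, the true law of $Y_{[0,t-1]}$ under an admissible policy has density $\zeta_t(1)$ with respect to $P^0$, and the predictor is
\[
\pi_t^-:=P^\gamma(X_t\in\cdot\,|Y_{[0,t-1]},U_{[0,t-1]})=\bar\zeta_t .
\]

Let $\zeta\ge0$, and let $\xi=s\hat\pi$ with $s\ge0$ and $\hat\pi\in\cP(\sX)$. Then $\zeta(1)(\bar\zeta-\hat\pi)=\zeta-\xi+(\xi(1)-\zeta(1))\hat\pi$, and hence
\begin{equation}\label{eq:norm}
\zeta(1)\|\bar\zeta-\hat\pi\|\le\|\zeta-\xi\|+|\zeta(1)-\xi(1)|\le2\|\zeta-\xi\|.
\end{equation}

\subsection{Controllers from Approximate Predictors}

Put $H=\lceil2L/\log(1/\beta)\rceil$, so that $\beta^H\le\eps^2$. All our upper bounds use the following lemma.

\begin{lemma}\label{le:ais}
Let $Z_0$ be constant, and let $Z_{t+1}=\Phi_t(Z_t,Y_t,U_t)$, where $\Phi_t$ is measurable and $Z_t$ lies in a finite set $\cZ_t$. Suppose that maps $\hat\pi_t:\cZ_t\to\cP(\sX)$ satisfy $E^\gamma\|\pi_t^--\hat\pi_t(Z_t)\|\le\delta_t$ for all admissible $\gamma$ and all $t<H$. Then some deterministic, time invariant controller with $1+\sum_{t<H}|\cZ_t|$ states has loss at most
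\[
\frac{2\|c\|_\infty}{1-\beta}\Big(\beta^H+\sum_{t<H}\beta^t\delta_t\Big).
\]
In particular, if $\max_{t<H}\beta^t\delta_t=o(\eps/L)$, then $B(\eps)\le\max_{t<H}\log|\cZ_t|+O(\log L)$.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:ais}.
\end{proof}

\subsection{What a Near Optimal Controller Must Remember}

Our lower bounds use \emph{guessing models}. In these, $\lambda$ is Lebesgue measure, $\T$ does not depend on the action, $\sU=\{-1,1\}$, and $c(x,u)=-u\,q(x)$ for a bounded function $q$. Put $D_t=\zeta_t(q\,g_{Y_t})$, which is a function of $Y_{[0,t]}$ alone. The expected cost at time $t$ is $-E^0[U_tD_t]$. The sign of $D_t$ is therefore optimal, and the loss of any policy is
\begin{equation}\label{eq:loss}
2\sum_{t\ge0}\beta^tE^0\big[|D_t|\,1_{\{U_tD_t<0\}}\big].
\end{equation}

Call a random variable $Z$ a \emph{summary at time $t$} if, under $P^0$, the observation $Y_t$ is independent of $(Z,Y_{[0,t-1]})$, and $U_t$ is conditionally independent of $Y_{[0,t-1]}$ given $(Z,Y_t)$. The state $Z_t$ of a controller is a summary.

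\begin{lemma}\label{le:thr}
Consider a guessing model, an event $\Omega_0$ determined by $Y_{[0,t-1]}$, and an interval $J\subset[0,1]$. When the first coordinate $Y_t^1$ lies in $J$, let $\theta\in[0,1]$ be its relative position in $J$. Suppose that
\[
D_t=F\cdot(v-\theta)\qquad\text{on }\Omega_0\cap\{Y_t^1\in J\},
\]
where $F\ge F_0>0$ and $v\in[0,1]$ are functions of $Y_{[0,t-1]}$. If $Z$ is a summary at time $t$ of an $\eps$-optimal policy, then some function $\hat v$ satisfies
\[
E^0\big[1_{\Omega_0}(v-\hat v(Z))^2\big]\le\frac{2\eps}{\beta^tF_0|J|}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf p(z,\theta)$ be the $P^0$-probability that $U_t=1$, given $Z=z$ and given that $Y_t^1$ has position $\theta$ in $J$. Set $\hat v(z)=\int_0^1\mathsf p(z,\theta)\,d\theta$. Given $(Z,Y_{[0,t-1]},\theta)$, the action has the wrong sign with probability $\mathsf e(\theta)=|\mathsf p(Z,\theta)-1_{\{\theta<v\}}|$, and $\int_0^1\mathsf e\ge|v-\hat v(Z)|$.

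Among functions on $\mathds R$ with values in $[0,1]$ and a given integral, the indicator of an interval centered at $v$ minimizes $\int|v-\theta|\,\mathsf e(\theta)\,d\theta$. This quantity is therefore at least $(v-\hat v(Z))^2/4$. The term of index $t$ in \eqref{eq:loss} now gives the claim.
\end{proof}

\section{Memory Requirement under the Dobrushin Condition}

The condition used in \cite[Corollary 6.1]{KBY} is
\begin{equation}\label{eq:dob}
\Big(1-\min_{u}\delta(\T(\cdot|\cdot,u))\Big)\big(2-\delta(O)\big)\le\alpha
\end{equation}
with $\alpha<1$. We allow any $\alpha\in(0,2]$. For $\alpha=2$ the condition holds for every model.

\subsection{Models with a Hidden Register}\label{se:reg}

We construct guessing models in which the hidden state keeps a faint trace of the digits of past observations. The current observation selects an age, a coordinate and a block of digits, and the controller is tested on that block.

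Let $\Lambda(y)=1-|2y-1|$ be the tent map. Its iterate $\Lambda^d$ preserves Lebesgue measure on $[0,1]$ and has Lipschitz constant $2^d$. Put $d_b=\lfloor e^{\sqrt b}\rfloor-2$ for $b\ge1$, so that $0=d_1<d_2<\cdots$.

An \emph{address} is a triple $a=(k,i,b)$ with $k,b\ge1$ and $1\le i\le n$. Choose disjoint intervals $I_a\subset[0,1]$ of length $|I_a|=1/(4nk^2b^2)$, and let $J_a$ be the middle third of $I_a$. Fix Lipschitz functions $\chi_0,\chi_1$ on $\mathds R$ that vanish outside $[0,1]$, have integral zero, and satisfy $\chi_0(y)=1$ and $\chi_1(y)=3y-\frac32$ on $[\frac13,\frac23]$. Define on $\sY$
\[
f_{i,b}(y)=\kappa'b^{-2}2^{-d_b}\big(\Lambda^{d_b}(y^i)-\tfrac12\big),\qquad
f_{a,j}(y)=\kappa'|I_a|^2\chi_j\Big(\frac{y^1-\inf I_a}{|I_a|}\Big),\quad j=0,1.
\]
Write $(f_\iota)_{\iota\in\mathcal I}$ for this whole countable family. Each $f_\iota$ has integral zero. Given $\kappa\in(0,\frac12]$, we choose $\kappa'>0$ so that $\sum_\iota(\|f_\iota\|_\infty+\mathrm{Lip}(f_\iota))\le\kappa$. Let $S_0,S_1,\dots$ be independent and uniform on $\{-1,1\}^{\mathcal I}$.

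\begin{definition}
A \emph{register with gains $(W_a)$} is a process $V_t$ in a compact metric space $\sV$, together with measurable functions $\varphi_a:\sV\to[-1,1]$, with the following properties. The variable $V_0$ is independent of $(S_t)$, each $V_{t+1}$ is drawn from a fixed kernel given $(S_t,V_t)$ using independent noise, and
\[
E[\varphi_a(V_t)\,|\,S_0,S_1,\dots]=W_a\,S_{t-k}^{i,b}\qquad\text{for all }a=(k,i,b)\text{ and }t\ge k.
\]
\end{definition}

A register defines a guessing model with hidden state $X_t=(S_t,V_t)$. For $x=(s,\mathsf v)$ we set
\begin{equation}\label{eq:regmodel}
\begin{aligned}
g(x,y)&=1+\sum_\iota s^\iota f_\iota(y),\\
q(x)&=\sum_{a=(k,i,b)}|I_a|\Big(\mathrm{sgn}(W_a)\,s^{a,0}\varphi_a(\mathsf v)-\kappa'b^{-2}2^{-d_b}|W_a|\,s^{a,1}\Big).
\end{aligned}
\end{equation}
Since $|W_a|\le1$, the function $q$ is bounded. Also $|g-1|\le\kappa$, and Assumption \ref{as:lip} holds with $\aY=\kappa$. The state space is Borel isomorphic to a Borel subset of $\mathds R$, so the model fits the setting of \cite{KBY}.

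\begin{lemma}\label{le:reg}
Fix $\eta\in(0,1)$. Let $t=O(L)$ and $\omega\in(0,1]$ depend on $\eps$, and suppose that $|W_{k,i,b}|\ge\omega^k$ whenever $k\le t$ and $d_b\le2L$. Then the model \eqref{eq:regmodel} satisfies
\[
B(\eps)\ge n\sum_{k=1}^t\Big((1-\eta)L-t\log\tfrac1\beta-k\log\tfrac1\omega\Big)_+-O(L\log^2L).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{ap:reg}.
\end{proof}

\subsection{The Exact Constant}

\begin{theorem}\label{th:dob}
Let $\alpha\in(0,2]$ and $\rho=\min(\alpha,1)$, and put
\[
C^*=\frac{n}{2\log\big(1/(\beta^2\rho)\big)}.
\]
\begin{itemize}
\item[i.] Under Assumption \ref{as:lip} and \eqref{eq:dob}, we have $B(\eps)\le(C^*+o(1))L^2$.
\item[ii.] For every $C<C^*$ there is a guessing model that satisfies Assumption \ref{as:lip}, condition \eqref{eq:dob} and $\frac12\le g\le\frac32$, and for which $B(\eps)\ge CL^2$ for all small $\eps$.
\end{itemize}
\end{theorem}

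\begin{proof}
(i) Let $\eps'=\eps/L^3$ and $h_{t,s}=\eps'\beta^{-t}\rho^{-(t-s)}$. We store
\[
Z_t=\big(\psi_{h_{t,s}}(Y_s),\,U_s\big)_{s<t}.
\]
Since $h_{t,s}$ increases with $t$, the variable $Z_{t+1}$ is a function of $(Z_t,Y_t,U_t)$.

Fix $t$ and an admissible policy, and write $\hat Y_s=\psi_{h_{t,s}}(Y_s)$. Starting from $\hat\pi_0=\mu$, let $\hat\pi_{s+1}$ be the image of $\overline{g_{\hat Y_s}\hat\pi_s}$ under $\T(\cdot|\cdot,U_s)$. Then $\hat\pi_t$ is a function of $Z_t$.

Suppose first that $\alpha<1$. We add a quantization error to the one step estimate of \cite{MY}. Given the past, $Y_s$ has density $\pi_s^-(g_y)$. With $\hat y=\psi_{h_{t,s}}(y)$, inequality \eqref{eq:norm} gives
\[
\pi_s^-(g_y)\big\|\overline{g_y\pi_s^-}-\overline{g_{\hat y}\hat\pi_s}\big\|
\le\|g_y(\pi_s^--\hat\pi_s)\|+|\pi_s^-(g_y)-\hat\pi_s(g_y)|+2\aY h_{t,s}.
\]
The $\lambda$-integral of the right side is at most $(2-\delta(O))\|\pi_s^--\hat\pi_s\|+2\aY h_{t,s}$. Applying the transition kernel, we get
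\[
E^\gamma\|\pi_{s+1}^--\hat\pi_{s+1}\|\le\alpha E^\gamma\|\pi_s^--\hat\pi_s\|+2\aY h_{t,s}.
\]

Suppose next that $\alpha\ge1$. Let $\hat\zeta_0=\mu$ and $\hat\zeta_{s+1}=A_{\hat Y_s,U_s}\hat\zeta_s$, so that $\hat\zeta_s$ is a nonnegative multiple of $\hat\pi_s$. By \eqref{eq:A}, the error $\cE_s=E^0\|\zeta_s-\hat\zeta_s\|$ satisfies $\cE_{s+1}\le\cE_s+\aY h_{t,s}(1+\cE_s)$. With $x=\aY\sum_{s<t}h_{t,s}$, inequality \eqref{eq:norm} yields $E^\gamma\|\pi_t^--\hat\pi_t\|\le2\min(1,e^x-1)\le4x$.

In both cases we may take
\[
\delta_t=4\aY\sum_{s<t}\rho^{t-1-s}h_{t,s}=4\aY\,t\,\eps'\beta^{-t}/\rho,
\]
so $\max_{t<H}\beta^t\delta_t=O(\eps/L^2)$. It remains to count states. With $L'=\log(1/\eps')$,
\[
\log|\cZ_t|\le t\log(2^n|\sU|)+n\sum_{k=1}^t\Big(L'-t\log\tfrac1\beta-k\log\tfrac1\rho\Big)_+ .
\]
Let $j\le t$ be the number of positive terms in the sum. The sum is at most
\[
jL'-\frac{j^2}2\log\frac1{\beta^2\rho}\le\frac{L'^2}{2\log(1/(\beta^2\rho))}.
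\]
Since $L'/L\to1$, Lemma \ref{le:ais} proves (i).

(ii) Put $\omega=\rho/(1+\kappa)$. Let $\sV$ consist of the arrays $(\mathsf v^{k,i,b})$ with entries in $\{-1,0,1\}$, and let $V_0=0$. With probability $1-\omega$, set $V_{t+1}=0$. Otherwise set $V_{t+1}^{1,i,b}=S_t^{i,b}$ and $V_{t+1}^{k+1,i,b}=V_t^{k,i,b}$. With $\varphi_a(\mathsf v)=\mathsf v^a$, this is a register with gains $W_{k,i,b}=\omega^k$. The model \eqref{eq:regmodel} has $\delta(\T)\ge1-\omega$ and $\delta(O)\ge1-\kappa$, so \eqref{eq:dob} holds.

Apply Lemma \ref{le:reg} with $t=\lfloor(1-\eta)L/\log(1/(\beta^2\omega))\rfloor$. Dropping the positive parts gives
\[
B(\eps)\ge\frac{n(1-\eta)^2L^2}{2\log(1/(\beta^2\omega))}-O(L\log^2L).
\]
For small $\kappa$ and $\eta$, the coefficient of $L^2$ exceeds $C$.
\end{proof}

\subsection{A Discussion on Theorem \ref{th:dob}}

To make the bound of \cite[Corollary 6.1]{KBY} equal to $\eps$, one takes order $\eps^{-n}$ bins and a window of length about $L/\log(1/\alpha)$. The logarithm of the number of states is then about $nL^2/\log(1/\alpha)$. (That bound charges cost once the window has filled, whereas we charge it from time zero.) By Theorem \ref{th:dob}, the order $L^2$ is optimal among all finite state controllers, and the best constant is less than half as large. The factor $\frac12$ comes from discarding digits of an observation as it ages. The factor $\beta^2$ comes from lowering the accuracy at late times.

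\section{Memory Requirement under the Mixing Condition}

The register in the last proof passes infinitely many digits through one transition. A bounded transition density prevents this.

\begin{assumption}\label{as:den}
There are $\nu\in\cP(\sX)$ and $\tau<\infty$ such that $\T(dx'|x,u)=p_u(x,x')\nu(dx')$, with $p_u$ jointly measurable and $p_u\le\tau$.
\end{assumption}

The mixing condition in \cite[Assumption 5]{KBY} requires $\epsilon_u\lambda_u\le\T(\cdot|x,u)\le\lambda_u/\epsilon_u$ for some measures $\lambda_u$ and constants $\epsilon_u>0$. It implies Assumption \ref{as:den} with $\nu$ proportional to $\sum_u\lambda_u$.

Let $\sigma_j$ be the maximum over $u$ of the $j$th singular value of the operator with kernel $p_u$ on $L^2(\nu)$. This operator fixes constants, and its squared Hilbert--Schmidt norm is at most $\tau$. Hence
\begin{equation}\label{eq:sv}
\sigma_1\ge1,\qquad\sigma_j\le\sqrt{\tau/j},\qquad(\sigma_1\cdots\sigma_d)^{1/d}\le\sqrt{e\tau/d}.
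\end{equation}

\subsection{A Short Window with a Finite Dimensional Correction}

A window policy replaces the predictor at the start of the window by a fixed measure. We instead keep a few coordinates that describe its effect on the present predictor. The relevant directions depend on the contents of the window. After $k$ steps, all but $d$ directions have been contracted by a factor of about $(\sigma_1\cdots\sigma_d)^{k/d}$, so a much shorter window suffices.

For a word $w=((y_1,u_1),\dots,(y_j,u_j))$, with the most recent letter first, write $|w|=j$ and $A_w=A_{y_1,u_1}\cdots A_{y_j,u_j}$. Let $\cP_\tau$ be the set of probability measures whose $\nu$-density is at most $\tau$. Define
\[
\cD_k=\{A_w\mu:0\le|w|\le k\}\cup\{A_w\pi:|w|=k,\ \pi\in\cP_\tau\}.
\]

\begin{lemma}\label{le:net}
Under Assumptions \ref{as:lip} and \ref{as:den} there is a constant $C$ with the following property. Let $R,d,k$ be positive integers with $R$ dividing $k$, and let $\omega\in(0,1)$ satisfy $\omega\ge(\sigma_1\cdots\sigma_d)^{1/d}$. Then there is a finite set $\cN\subset\cD_k$ containing $\mu$ such that every element of $\cD_k$ is within total variation distance $\Delta=(C\omega)^k$ of $\cN$, and
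\begin{equation}\label{eq:net}
\log|\cN|\le\Big(\frac{R+1}{2R}\,nk+Rd\Big)k\log\frac1\omega+C(k+Rd).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{ap:net}.
\end{proof}

\begin{prop}\label{pr:net}
In the setting of Lemma \ref{le:net}, the hypotheses of Lemma \ref{le:ais} hold with $\cZ_t=\cN$ and $\delta_t=2tG^t\Delta$. If $g\ge g_0>0$, they also hold with $\delta_t=2\big((1+g_0^{-k}\Delta)^t-1\big)$.
\end{prop}

\begin{proof}
For each $z\in\cN$ fix a representation $z=A_w\pi$ as in the definition of $\cD_k$. We claim that
\[
A_{y,u}z=m(z)\,z^+(y,u),\qquad0\le m(z)\le G,\qquad z^+(y,u)\in\cD_k,
\]
with $z^+$ continuous in $y$. If $|w|<k$, take $m(z)=1$. If $|w|=k$, the oldest letter gives $A_{y_k,u_k}\pi=m(z)\pi'$ for some $\pi'\in\cP_\tau$ and $m(z)\le G$. We obtain $z^+(y,u)$ by applying the other $k-1$ letters and then $(y,u)$ to $\pi'$.

Let $Z_0=\mu$, and let $Z_{t+1}$ be a nearest point of $\cN$ to $Z_t^+(Y_t,U_t)$, with ties broken in a fixed order. Put $\hat\pi_t(z)=\bar z$. For the analysis only, define $s_0=1$, $s_{t+1}=m(Z_t)s_t$ and $\cE_t=E^0\|\zeta_t-s_tZ_t\|$. By \eqref{eq:norm}, $E^\gamma\|\pi_t^--\bar Z_t\|\le2\cE_t$. Moreover,
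\[
\zeta_{t+1}-s_{t+1}Z_{t+1}=A_{Y_t,U_t}(\zeta_t-s_tZ_t)+s_{t+1}\big(Z_t^+(Y_t,U_t)-Z_{t+1}\big).
\]
So \eqref{eq:A} gives $\cE_{t+1}\le\cE_t+\Delta E^0[s_{t+1}]$. Since $\cE_0=0$ and $s_t\le G^t$, the first claim follows.

If $g\ge g_0$, every element of $\cD_k$ has mass at least $g_0^k$. Hence $g_0^ks_{t+1}\le\|A_{Y_t,U_t}s_tZ_t\|$, and \eqref{eq:A} gives $E^0[s_{t+1}]\le g_0^{-k}(1+\cE_t)$. Thus $1+\cE_{t+1}\le(1+g_0^{-k}\Delta)(1+\cE_t)$, which proves the second claim.
\end{proof}

\subsection{The Exact Constant}

\begin{theorem}\label{th:mix}
\hfill
\begin{itemize}
\item[i.] Under Assumptions \ref{as:lip} and \ref{as:den}, if $g\ge g_0>0$, then $B(\eps)\le(n+o(1))L^2/\log L$.
\item[ii.] For every $\kappa\in(0,\frac12]$ there is a guessing model that satisfies Assumptions \ref{as:lip} and \ref{as:den} with $|g-1|\le\kappa$ and $|p_u-1|\le\kappa$, and for which
\[
B(\eps)=(n+o(1))\,\frac{L^2}{\log L}.
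\]
In particular, its transition kernel is mixing.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $R$. Take $d=\lceil L/\log^2L\rceil$ and $\omega=\sqrt{e\tau/d}$, as \eqref{eq:sv} allows. Then $\log(1/\omega)=(\frac12+o(1))\log L$. Let $k$ be the least multiple of $R$ with $k\log(1/\omega)\ge(1+1/R)L$, so that
\[
k=(2+o(1))(1+1/R)L/\log L .
\]
As $k=o(L)$, we have $g_0^{-k}\Delta=\eps^{1+1/R+o(1)}$. Proposition \ref{pr:net} therefore gives $\max_{t<H}\delta_t=o(\eps/L)$. As $Rd=o(k)$, Lemma \ref{le:ais} and \eqref{eq:net} give
\[
B(\eps)\le\big(n(1+1/R)^3+o(1)\big)L^2/\log L .
\]
Since $R$ was arbitrary, (i) follows.

(ii) Let $r_k$ be the Rudin--Shapiro signs, let $w_k=k^{-1/2}\log^{-2}(k+2)$, and put
\[
\Psi(x,x')=\sum_{k\ge1}r_kw_k\cos(kx)\cos((k+1)x').
\]
The product of cosines equals $\frac12\mathrm{Re}\,[e^{\mathrm ix'}(e^{\mathrm ik(x'+x)}+e^{\mathrm ik(x'-x)})]$. Also $\sqrt k\,w_k\to0$ and $\sum_k\sqrt k\,(w_k-w_{k+1})<\infty$. Summation by parts shows that the series converges uniformly, so $\Psi$ is bounded.

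Let $\sV$ be a product of circles $\mathds R/2\pi\mathds Z$ indexed by the pairs $(i,b)$, and let $V_0$ have the Haar distribution. Given $(S_t,V_t)=(s,\mathsf v)$, let $V_{t+1}$ have the following density with respect to Haar measure:
\[
\mathsf v'\mapsto1+\sum_{i,b}c_b\big(s^{i,b}\cos\mathsf v'_{i,b}+\Psi(\mathsf v_{i,b},\mathsf v'_{i,b})\big),\qquad c_b=\frac{\kappa}{2n(1+\|\Psi\|_\infty)b^2}.
\]
This function has integral one and is within $\kappa$ of $1$. It is also the transition density of $X_t=(S_t,V_t)$ with respect to the product $\nu$ of the uniform and Haar measures.

Put $\varphi_{k,i,b}(\mathsf v)=\cos(k\mathsf v_{i,b})$. By orthogonality,
\[
E[\varphi_{1,i,b}(V_{t+1})|S_t,V_t]=\tfrac{c_b}2S_t^{i,b},\qquad
E[\varphi_{k+1,i,b}(V_{t+1})|S_t,V_t]=\tfrac{c_b}2r_kw_k\,\varphi_{k,i,b}(V_t).
\]
So we have a register with $|W_{k,i,b}|=(c_b/2)^k\prod_{j<k}w_j$.

Take $t=\lfloor2L/\log L\rfloor$ and $\omega=w_t\min\{c_b/2:d_b\le2L\}$. The hypothesis of Lemma \ref{le:reg} holds, since $w_j$ is decreasing and less than $1$. The condition $d_b\le2L$ forces $b=O(\log^2L)$, so $\log(1/\omega)=(\frac12+o(1))\log L$. Since $t=o(L)$, the lemma gives
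\[
B(\eps)\ge n\sum_{k=1}^t\Big((1-\eta-o(1))L-\tfrac k2\log L\Big)_+-O(L\log^2L)
=\big(n(1-\eta)^2-o(1)\big)\frac{L^2}{\log L}.
\]
The model does not depend on $\eta$. Letting $\eta\to0$ and using (i) completes the proof.
\end{proof}

The constant in Theorem \ref{th:mix} depends on neither the discount factor nor the mixing constants. It is attained by a chain whose transition density is arbitrarily close to that of an i.i.d.\ sequence.

\section{Memory Requirement for a Given Transition Kernel}

The kernels above were designed to be hard. We now fix the dynamics and vary only the channel and the cost. Under Assumption \ref{as:den}, define
\[
K(\eps)=\max\{j\ge1:\sigma_j^{\,j}\ge\eps\}.
\]
Informally, this is the largest $j$ for which $j$ modes survive $j$ steps. By \eqref{eq:sv},
\begin{equation}\label{eq:K}
1\le K(\eps)=O(L/\log L).
\end{equation}

\subsection{A Channel that Writes on the Eigenfunctions}\label{se:eig}

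\begin{assumption}\label{as:rev}
Assumption \ref{as:den} holds with a density $p$ that does not depend on $u$ and satisfies $p(x,x')=p(x',x)$. Moreover, $\sigma_2>0$.
\end{assumption}

The transition operator $T$ is then self-adjoint on $L^2(\nu)$, and $\sigma_1=1$. Choose orthonormal eigenfunctions $\phi_1=1,\phi_2,\dots$ with $T\phi_j=\pm\sigma_j\phi_j$. For $\sigma_j>0$ we use the version $\pm\sigma_j^{-1}T\phi_j$ of $\phi_j$, which is bounded by $\tau/\sigma_j$. Since $\sigma_2>0$, there is a set $\sX_0$ with $0<\nu(\sX_0)<1$. Put
\[
\mu=\nu,\qquad q=1_{\sX_0}-\nu(\sX_0).
\]
Then $\nu(q)=0$, and both $q$ and $1/q$ are bounded.

Let $K_\ell=K(e^{-\ell})$. If $\ell_0$ is large, then for all integers $\ell\ge\ell_0$ we have $2\le K_\ell\le\ell$, and
\[
\|\phi_j\|_\infty\le\tau e^{\ell/2}\le e^\ell\qquad\text{for }j\le K_\ell .
\]

The channel will depend only on the first coordinate of $y$, so we describe it for $n=1$. For each $\ell\ge\ell_0$ and $j\le K_\ell$, choose two intervals of length $3\ell^{-3}$. For large $\ell_0$, all these intervals fit disjointly in $[0,\frac14]$. Call their middle thirds $I_{\ell,j}$ and $J_{\ell,j}$, and let $\theta(y)\in[0,1]$ be the relative position of $y$ in its middle third. Define
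\begin{equation}\label{eq:eigchannel}
g(x,y)=\begin{cases}
1+e^{-6\ell}\,\theta(y)\,\phi_j(x),&y\in I_{\ell,j},\\[3pt]
1+\big(e^{-3\ell}\phi_j(x)-e^{-\ell}(\theta(y)-\tfrac12)\big)/q(x),&y\in J_{\ell,j}.
\end{cases}
\end{equation}
On the outer thirds, interpolate linearly to the value $1$. Set $g=1$ on the rest of $[0,\frac12]$, and $g(x,y+\frac12)=2-g(x,y)$ for $y\in[0,\frac12]$.

Then $\int g(x,y)\,dy=1$. The slopes at level $\ell$ are $O(\ell^3e^{-\ell})$, so Assumption \ref{as:lip} holds. Also $\frac12\le g\le\frac32$ for large $\ell_0$. We consider the guessing model given by $\mu$, $q$ and $g$. An observation in $I_{\ell,j}$ writes a number on the $j$th mode of the predictor, and an observation in $J_{\ell,j}$ asks for that mode.

\begin{lemma}\label{le:eig}
There is $C_0\ge1$ such that the following holds for all large $\ell$ and all $\eps\le e^{-C_0\ell}$. Let $1\le m\le t\le\ell$, with $m<K_\ell$ and $\sigma_{m+1}^t\ge e^{-\ell}$. Define
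\[
\Omega_0=\{Y_s\in I_{\ell,s+2}\text{ for }0\le s<m,\quad Y_s\in[\tfrac14,\tfrac12]\text{ for }m\le s<t\},
\]
and let $\xi=(\theta(Y_0),\dots,\theta(Y_{m-1}))$ on $\Omega_0$. If $Z$ is a summary at time $t$ of an $\eps$-optimal policy, then there is a cube $\mathsf C(Z)\subset\mathds R^m$ of side $e^{-\ell}$ with
\[
P^0\big(\xi\in\mathsf C(Z)\,\big|\,\Omega_0\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{ap:eig}.
\end{proof}

\begin{theorem}\label{th:spec}
\hfill
\begin{itemize}
\item[i.] Under Assumptions \ref{as:lip} and \ref{as:den}, we have $B(\eps)=O(K(\eps)L)$.
\item[ii.] For every transition kernel satisfying Assumption \ref{as:rev}, the guessing model with channel \eqref{eq:eigchannel} has $B(\eps)=\Theta(K(\eps)L)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $j=K(\eps)+1$, so that $\sigma_j<\eps^{1/j}$. By \eqref{eq:K}, $j=o(L)$. In Lemma \ref{le:net} take
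\[
R=1,\qquad d=2j,\qquad\omega=(\sigma_1\eps^{1/j})^{1/2},\qquad k=2m_0j,
\]
where $m_0$ is a fixed integer. This is allowed, because $(\sigma_1\cdots\sigma_d)^{1/d}\le(\sigma_1\sigma_j)^{1/2}\le\omega$, and $\omega<1$ for small $\eps$. We get $\Delta=\eps^{m_0+o(1)}$ and $k\log(1/\omega)\le m_0L$. Since $HG^H\le\eps^{-O(1)}$, a large $m_0$ gives $\max_{t<H}\delta_t=o(\eps/L)$ in Proposition \ref{pr:net}. Lemma \ref{le:ais} and \eqref{eq:net} give $B(\eps)=O(jL)$.

(ii) Apply Lemma \ref{le:eig} to the state of the controller, with $\ell=\lfloor L/C_0\rfloor$ and $t=m=K_\ell-1$. Given $\Omega_0$, the vector $\xi$ is uniform on $[0,1]^m$ under $P^0$. So the cubes $\mathsf C(z)$, $z\in\cZ$, have total volume at least $\frac12$, and
\[
B(\eps)\ge\ell(K_\ell-1)-\log2\ge\tfrac12\ell K_\ell-\log2 .
\]
It remains to compare $K_\ell$ with $K=K(\eps)$. If $i=\lfloor K/(2C_0)\rfloor\ge1$, then
\[
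\sigma_i^i\ge\sigma_K^i\ge\eps^{i/K}\ge e^{-L/(2C_0)}\ge e^{-\ell}.
\]
Thus $K_\ell\ge\max(2,\lfloor K/(2C_0)\rfloor)\ge K/(4C_0)$. Together with (i), this proves (ii).
\end{proof}

By \eqref{eq:K}, part (i) gives $B(\eps)=O(L^2/\log L)$ even when the channel density vanishes somewhere. Smooth noise gives much more.

\begin{corollary}\label{co:gauss}
Let $\sX=\mathds R^m/\mathds Z^m$ and $X_{t+1}=f(X_t,U_t)+\mathsf w_t \pmod 1$, where $f$ is measurable and the $\mathsf w_t$ are i.i.d.\ $N(0,s^2I)$ with $s>0$. Under Assumption \ref{as:lip},
\[
B(\eps)=O\big(L^{2-2/(m+2)}\big).
\]
For $f(x,u)=x$ and the uniform prior, some channel and cost attain this order.
\end{corollary}

\begin{proof}
The transition density with respect to Lebesgue measure is
\[
\sum_{z\in\mathds Z^m}e^{-2\pi^2s^2|z|_2^2}\,e^{2\pi\mathrm i\,z\cdot(x'-f(x,u))}.
\]
The terms with $|z|_\infty\le r$ form a kernel of rank at most $(2r+1)^m$. The remaining terms sum to $O(e^{-c_1r^2})$ uniformly, for some $c_1>0$. So $\sigma_j\le C\exp(-c_2j^{2/m})$ with $c_2>0$, and $K(\eps)=O(L^{m/(m+2)})$.

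For $f(x,u)=x$, the kernel is symmetric and its singular values are the numbers $e^{-2\pi^2s^2|z|_2^2}$. Then also $\sigma_j\ge\exp(-Cj^{2/m})$, and $K(\eps)=\Theta(L^{m/(m+2)})$. Both claims follow from Theorem \ref{th:spec}.
\end{proof}

For comparison, storing to accuracy $\eps$ every Fourier coefficient of the predictor that can exceed $\eps$ takes order $L^{1+m/2}$ bits. The optimal order is below both this and $L^2$ in every dimension.

\subsection{Discretization Rate versus Window Length}

An \emph{$(M,N)$-window policy} uses an arbitrary measurable quantizer $\psi:\sY\to\{1,\dots,M\}$. It draws $U_t$ from a distribution that depends only on $t$, on $\psi(Y_s)$ for $(t-N)_+\le s\le t$, and on $U_s$ for $(t-N)_+\le s<t$. Such a policy may use its own past actions to carry information beyond the window.

\begin{theorem}\label{th:win}
For each model in Theorem \ref{th:spec}(ii) there is $c_0>0$ such that, for all small $\eps$, every $\eps$-optimal $(M,N)$-window policy satisfies both
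\[
M\ge\eps^{-c_0}\qquad\text{and}\qquad N\ge c_0L .
\]
In particular, $\log(M^{N+1}|\sU|^N)\ge c_0^2L^2$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor L/C_0\rfloor$. First apply Lemma \ref{le:eig} with $t=m=1$ and the summary $(\psi(Y_0),U_0)$. This gives $2Me^{-\ell}\ge\frac12$.

Next choose $c_1\in(0,1]$ with $\sigma_2^{c_1}\ge e^{-1}$, and suppose that $N+1\le c_1\ell$. Apply the lemma with $m=1$, $t=N+1$ and the summary $(Y_{[1,N]},U_{[1,N]})$. Under $P^0(\cdot|\Omega_0)$, the variable $\xi$ is uniform and independent of $Y_{[1,N]}$. For each value of $Y_{[1,N]}$ there are at most $2^N$ possible intervals $\mathsf C$. Hence $2^Ne^{-\ell}\ge\frac12$, which contradicts $N+1\le\ell$. So $N+1>c_1\ell$.
\end{proof}

For these models, this answers the question in \cite[Section 6]{KBY}: no window length makes up for coarse bins, and no resolution makes up for a short window. The gap to general controllers can be large. For a Gaussian random walk on the circle, windows need order $L^2$ bits while $B(\eps)=\Theta(L^{4/3})$. For a symmetric two state chain that is not i.i.d., windows need order $L^2$ bits while $B(\eps)=\Theta(L)$.

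\section{Concluding Remarks}

We found the worst case memory needed for near optimal control with Lipschitz observation densities. Under the Dobrushin condition, the quantized window of \cite{KBY} has the optimal order, and coarsening old observations gives the optimal constant. With a bounded transition density, a short window and a finite dimensional correction do better, by an amount determined by the singular values of the kernel.

Our controllers are built from the model, and we have bounded their size but not the work needed to construct them. Whether the sizes in Theorems \ref{th:mix} and \ref{th:spec} can be reached by learning, as in \cite[Section 7]{KBY}, remains open. The lower bounds are worst case over channels and costs, and particular channels may need far less memory. We also have not determined the leading constant in Theorem \ref{th:spec}, or the answer for a general fixed non-reversible kernel.

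\appendix

\section{Proof of Lemma \ref{le:ais}}\label{ap:ais}

Let $C=\|c\|_\infty/(1-\beta)$. Put $v_H=0$, and for $t<H$ define
\[
v_t(z)=\int_\sY\min_{u\in\sU}\int_\sX g(x,y)\big[c(x,u)+\beta v_{t+1}(\Phi_t(z,y,u))\big]\,\hat\pi_t(z)(dx)\,\lambda(dy).
\]
Then $|v_t|\le C$. The controller has states $(t,z)$ with $t<H$ and $z\in\cZ_t$. On seeing $y$, it plays the first minimizer $u$ and moves to $(t+1,\Phi_t(z,y,u))$. At time $H$ it enters one absorbing state.

Consider any admissible policy and condition on $Y_{[0,t-1]}$. Then $U_t=u(Y_t)$ for a measurable $u(\cdot)$. The conditional expectation of $c(X_t,U_t)+\beta v_{t+1}(Z_{t+1})$ is $\pi_t^-(F)$, where
\[
F(x)=\int g(x,y)\big[c(x,u(y))+\beta v_{t+1}(\Phi_t(Z_t,y,u(y)))\big]\lambda(dy),\qquad|F|\le C.
\]
We have $\hat\pi_t(Z_t)(F)\ge v_t(Z_t)$, with equality for our controller. Hence
\[
E^\gamma\big[c(X_t,U_t)+\beta v_{t+1}(Z_{t+1})-v_t(Z_t)\big]
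\]
is at least $-C\delta_t$ for every admissible policy, and at most $C\delta_t$ for our controller.

Multiply by $\beta^t$ and sum over $t<H$. The terms in $v$ telescope to $-v_0(Z_0)$, which is the same for all policies. The cost from time $H$ on is at most $C\beta^H$ in absolute value. Subtracting the two resulting inequalities proves the bound on the loss. The last statement follows from $H=O(L)$ and $\beta^H\le\eps^2$.

\section{Proof of Lemma \ref{le:reg}}\label{ap:reg}

In the model \eqref{eq:regmodel}, the pairs $(S_t,Y_t)$ are i.i.d., $Y_t$ is uniform, and $E[S_t^\iota|Y_t]=f_\iota(Y_t)$. Thus the observations have the same law as under $P^0$, and $D_t=E[q(X_t)|Y_{[0,t]}]$.

The pair $(S_t,Y_t)$ is independent of $(V_t,Y_{[0,t-1]})$. Also, the register and the observations are conditionally independent given $(S_s)_{s\ge0}$. For $a=(k,i,b)$ with $k\le t$, it follows that
\[
E\big[S_t^{a,0}\varphi_a(V_t)\,\big|\,Y_{[0,t]}\big]=f_{a,0}(Y_t)\,W_a\,f_{i,b}(Y_{t-k}).
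\]
Suppose that $Y_t^1\in J_a$, with relative position $\theta$. Then $f_{a,0}(Y_t)=\kappa'|I_a|^2$ and $f_{a,1}(Y_t)=\kappa'|I_a|^2(\theta-\frac12)$. The terms of $q$ for all other addresses have conditional mean zero. Therefore
\begin{equation}\label{eq:query}
D_t=\kappa'^2|I_a|^3b^{-2}2^{-d_b}|W_a|\,(v_a-\theta),\qquad v_a:=\Lambda^{d_b}(Y_{t-k}^i).
\end{equation}

Put $L_k=(1-\eta)L-t\log(1/\beta)-k\log(1/\omega)$. Call $a=(k,i,b)$ \emph{active} if $k\le t$ and $d_b\log2\le L_k$. An active address has $d_b\le2L$. Consequently, uniformly over active addresses,
\[
b=O(\log^2L),\qquad l_b:=d_{b+1}-d_b=o(L),\qquad|I_a|\ge L^{-O(1)},\qquad\beta^t|W_a|2^{-d_b}\ge\eps^{1-\eta}.
\]
The second estimate uses $d_{b+1}/d_b\to1$. There are $O(L\log^2L)$ active addresses.

Take an $\eps$-optimal controller with state set $\cZ$. For each active $a$, Lemma \ref{le:thr} and \eqref{eq:query} give a function $\hat v_a$ with $E^0(v_a-\hat v_a(Z_t))^2\le\eps^\eta L^{O(1)}$. By Markov's inequality,
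\[
P^0\big(|v_a-\hat v_a(Z_t)|>2^{-l_b}\big)\le\eps^{\eta-o(1)}.
\]
For $z\in\cZ$, let $\Omega_z$ be the event that $|v_a-\hat v_a(z)|\le2^{-l_b}$ for all active $a$. A union bound over the active addresses shows that, for small $\eps$,
\begin{equation}\label{eq:cover}
\sum_{z\in\cZ}P^0(\Omega_z)\ge\tfrac12 .
\end{equation}

We now bound $P^0(\Omega_z)$ for a fixed $z$. If $y$ is uniform on $[0,1]$, the bits $1_{\{\Lambda^j(y)>1/2\}}$, $j\ge0$, are independent and fair. Almost surely, the dyadic interval of length $2^{-l_b}$ containing $\Lambda^{d_b}(y)$ is a one-to-one function of the bits with $d_b\le j<d_{b+1}$. These blocks of bits are disjoint, and the coordinates $Y^i_{t-k}$ are independent. Hence the dyadic intervals containing the different $v_a$ are independent and uniformly distributed.

Up to a null set, $\Omega_z$ leaves at most three choices for each interval. So
\[
P^0(\Omega_z)\le\prod_{a\text{ active}}3\cdot2^{-l_b}.
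\]
For fixed $(k,i)$, the active $b$ form an initial segment $1,\dots,b_k$, possibly empty, and
\[
\sum_{b\le b_k}l_b=d_{b_k+1}\ge(L_k)_+/\log2 .
\]
Combining this with \eqref{eq:cover} gives $\log|\cZ|\ge n\sum_{k\le t}(L_k)_+-O(L\log^2L)$.

\section{Proof of Lemma \ref{le:net}}\label{ap:net}

We identify measures with their $\nu$-densities. Every $A_{y,u}$ ends with a transition, so
\begin{equation}\label{eq:sup}
\|A_{y,u}\xi\|_\infty\le\tau G\|\xi\|,\qquad\|(A_{y,u}-A_{y',u})\xi\|_\infty\le\tau\aY|y-y'|\,\|\xi\|.
\end{equation}
On $L^2(\nu)$, the map $A_{y,u}$ is multiplication by $g_y$ followed by the adjoint of the transition operator. Hence $s_j(A_{y,u})\le G\sigma_j$.

\emph{Step 1: quantizing the word.} Let $l=k/R$ and $h_r=\omega^{k-rl}$ for $0\le r<R$. Consider $A_w\pi\in\cD_k$ with $|w|=j\ge1$. For $rl<i\le(r+1)l$ and $i\le j$, replace $y_i$ by $\hat y_i=\psi_{h_r}(y_i)$. The \emph{type} of $A_w\pi$ consists of the resulting word and of which of the two sets defining $\cD_k$ is used. The logarithm of the number of types is at most
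\begin{equation}\label{eq:types}
O(k)+nl\sum_{r=0}^{R-1}(k-rl)\log\frac1\omega=O(k)+\frac{R+1}{2R}\,nk^2\log\frac1\omega .
\end{equation}

\emph{Step 2: each type lies near a low dimensional affine space.} Write $A_i=A_{y_i,u_i}$, $\hat A_i=A_{\hat y_i,u_i}$ and $Q_i=\hat A_1\cdots\hat A_i$, with $Q_0$ the identity. The $Q_i$ depend only on the type. Telescoping gives
\[
A_w\pi=Q_j\pi+\sum_{i=1}^jQ_{i-1}(A_i-\hat A_i)A_{i+1}\cdots A_j\pi
=Q_j\pi+\sum_{r\ge0:\ rl<j}Q_{rl}\,\xi_r,
\]
where
\[
\xi_r=\sum_{rl<i\le\min((r+1)l,\,j)}\hat A_{rl+1}\cdots\hat A_{i-1}(A_i-\hat A_i)A_{i+1}\cdots A_j\pi .
\]
By \eqref{eq:A} and \eqref{eq:sup}, $\|\xi_r\|_2\le k\tau\aY G^kh_r$.

For $1\le i\le j$, Horn's inequality gives
\[
s_{d+1}(Q_i)\le\big(s_1(Q_i)\cdots s_d(Q_i)\big)^{1/d}\le(G\omega)^i .
\]
So there is a subspace $F_i\subset L^2(\nu)$ of dimension at most $d$, depending only on the type, such that $\mathrm{dist}(Q_i\xi,F_i)\le(G\omega)^i\|\xi\|_2$ for all $\xi\in L^2(\nu)$. The same holds for $i=0$ with $F_0=\{0\}$. By the choice of $h_r$,
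\[
\mathrm{dist}(Q_{rl}\xi_r,F_{rl})\le k\tau\aY G^{2k}\omega^k .
\]
For the first set defining $\cD_k$, the term $Q_j\pi=Q_j\mu$ is determined by the type. For the second, $j=k$ and $\mathrm{dist}(Q_k\pi,F_k)\le\tau(G\omega)^k$.

Only the subspaces $F_l,F_{2l},\dots,F_{Rl}$ have been used, and there are at most $k+1$ terms. Thus there is a constant $C_1$, depending only on $\tau$ and $\aY$, with the following property. All elements of a given type have $L^2$ norm at most $C_1^k$, and they lie within $L^2$ distance $\Delta_1=(C_1\omega)^k$ of one affine space of dimension at most $Rd$.

\emph{Step 3: covering each type.} The orthogonal projections of these elements onto the affine space lie in a ball of radius $C_1^k$. By comparing volumes, this ball is covered by at most $(3\omega^{-k})^{Rd}$ balls of radius $\Delta_1$. Two elements whose projections lie in the same small ball are at $L^2$ distance at most $4\Delta_1$. Their total variation distance is no larger, since $\nu$ is a probability measure.

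Let $\cN$ consist of $\mu$ and of one element for each type and each small ball that receives a projection. Adding $Rd\log(3\omega^{-k})$ to \eqref{eq:types} gives \eqref{eq:net} for a suitable $C\ge4C_1$.

\section{Proof of Lemma \ref{le:eig}}\label{ap:eig}

Constants in this proof do not depend on $\ell$, $m$, $t$ or the policy. Write $\xi_j=\theta(Y_{j-2})$ for $2\le j\le m+1$. By \eqref{eq:K}, $K_\ell=O(\ell/\log\ell)$, so
\begin{equation}\label{eq:prob}
P^0(\Omega_0)\ge\ell^{-3K_\ell}4^{-\ell}\ge e^{-O(\ell)}.
\end{equation}

On $\Omega_0$, the density of $\zeta_t$ is obtained from the constant $1$ as follows. For $j=2,\dots,m+1$ in turn, multiply by $1+e^{-6\ell}\xi_j\phi_j$ and apply $T$. Then apply $T$ a further $t-m$ times. Expanding the products and using $T1=1$, we get
\[
\frac{d\zeta_t}{d\nu}=1+\sum_{j=2}^{m+1}a_j\xi_j\phi_j+r,\qquad a_j=\pm e^{-6\ell}\sigma_j^{\,t-j+2}.
\]
The $a_j$ are deterministic, and $e^{-7\ell}\le|a_j|\le e^{-6\ell}$. The remainder $r$ collects the terms of degree at least two in $\xi$. Since $T$ is a contraction in the supremum norm and $\|\phi_j\|_\infty\le e^\ell$,
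\[
\|r\|_\infty\le(1+e^{-5\ell})^m-1-me^{-5\ell}\le m^2e^{-10\ell}\le e^{-9\ell}.
\]
By orthonormality and $\nu(q)=0$, it follows that
\begin{equation}\label{eq:lin}
\zeta_t(1)=1+O(e^{-9\ell}),\qquad\pi_t^-(q)=O(\ell e^{-6\ell}),\qquad\pi_t^-(\phi_j)=a_j\xi_j+O(e^{-9\ell})\quad(2\le j\le m+1).
\end{equation}

Now let $1\le j\le m+1$ and $Y_t\in J_{\ell,j}$. By \eqref{eq:eigchannel},
\[
D_t=\zeta_t(q)+e^{-3\ell}\zeta_t(\phi_j)-e^{-\ell}(\theta-\tfrac12)\zeta_t(1)=e^{-\ell}\zeta_t(1)\,(v_j-\theta),
\]
where
\[
v_j=\tfrac12+e^\ell\pi_t^-(q)+e^{-2\ell}\pi_t^-(\phi_j).
\]
For large $\ell$, \eqref{eq:lin} and $\phi_1=1$ show that $v_j\in[0,1]$ and $\zeta_t(1)\ge\frac12$ on $\Omega_0$. Since $t\le\ell$, Lemma \ref{le:thr} and \eqref{eq:prob} give functions $\hat v_j$ and a constant $C_1>0$ with
\[
E^0\big[(v_j-\hat v_j(Z))^2\,\big|\,\Omega_0\big]\le e^{C_1\ell}\eps .
\]
Take $C_0=C_1+23$. By Markov's inequality and a union bound, with conditional probability at least $1-\ell e^{-\ell}\ge\frac12$ we have $|v_j-\hat v_j(Z)|\le e^{-11\ell}$ for all $j\le m+1$.

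Since $\phi_1=1$, we have $\pi_t^-(\phi_j)=1+e^{2\ell}(v_j-v_1)$. On the event just described, \eqref{eq:lin} therefore gives
\[
\Big|\xi_j-a_j^{-1}\Big(1+e^{2\ell}\big(\hat v_j(Z)-\hat v_1(Z)\big)\Big)\Big|=O(e^{7\ell}e^{-9\ell})\le\tfrac12e^{-\ell}
\]
for $2\le j\le m+1$ and large $\ell$. These inequalities define the cube $\mathsf C(Z)$.

\begin{thebibliography}{99}

\bibitem{CV} V.~V. Chepyzhov and M.~I. Vishik. \emph{Attractors for Equations of Mathematical Physics}. American Mathematical Society, 2002.

\bibitem{DKY24} Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.

\bibitem{DKY25} Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658, 2025.

\bibitem{EMV} O.~Eberhard, M.~Muehlebach, and C.~Vernade. Partially observable reinforcement learning with memory traces. arXiv:2503.15200, 2025.

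\bibitem{GMR} N.~Golowich, A.~Moitra, and D.~Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

\bibitem{Horn} A.~Horn. On the singular values of a product of completely continuous operators. \emph{Proc. Nat. Acad. Sci. USA}, 36:374--375, 1950.

\bibitem{HLR} D.~Hsu, W.~S. Lee, and N.~Rong. What makes some POMDP problems easy to approximate? In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{KBY} A.~D. Kara, E.~Bayraktar, and S.~Y\"uksel. Near optimal approximations and finite memory policies for POMPDs with continuous spaces. arXiv:2410.02895, 2024.

\bibitem{KY22} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{KY23} A.~D. Kara and S.~Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. \emph{Math. Oper. Res.}, 48, 2023.

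\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 8:21--49, 1999.

\bibitem{KES} E.~Kutay, A.~Eryilmaz, and N.~Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

\bibitem{LO} F.~Le~Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14:144--187, 2004.

\bibitem{MC} S.~E. Marzen and J.~P. Crutchfield. Nearly maximally predictive features and their dimensions. arXiv:1702.08565, 2017.

\bibitem{MY} C.~McDonald and S.~Y\"uksel. Exponential filter stability via Dobrushin's coefficient. \emph{Electron. Commun. Probab.}, 25, 2020.

\bibitem{PHB} Y.~Pan, C.~Hutter, and H.~B\"olcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.

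\bibitem{Rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.

\bibitem{SYL} N.~Saldi, S.~Y\"uksel, and T.~Linder. Asymptotic optimality of finite model approximations for partially observed Markov decision processes with discounted cost. \emph{IEEE Trans. Automat. Control}, 65, 2020.

\bibitem{SKLV} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. arXiv:1612.02526, 2016.

\bibitem{SSSM} J.~Subramanian, A.~Sinha, R.~Seraj, and A.~Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{ZO} G.~Zames and J.~G. Owen. A note on metric dimension and feedback in discrete time. \emph{IEEE Trans. Automat. Control}, 38, 1993.

\end{thebibliography}

\end{document}
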